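# TAIL RISK IN FACTORIZED WORLD MODELS: A FIBONACCI LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model that samples its reward head and its transition head independently can have exact marginals, exact values and exact optimal policies, and still predict the wrong return distribution. We determine how wrong its tails can be. Suppose the model assigns probability at least $1-\alpha$ to an interval of returns. We prove that the worst-case true probability of missing this interval by $x$ times its length is $\alpha^{1-1/F_{\lceil x\rceil+2}+o(1)}$, where $F_n$ are the Fibonacci numbers. The exponents are $1/2,\ 2/3,\ 4/5,\ 7/8,\ 12/13,\dots$. The upper bound allows signed rewards and is uniform over state spaces, policies and discount factors. Small POMDPs with deterministic rewards attain it. We also identify the correction needed to make the model's conditional value-at-risk pessimistic, including its leading constant. In probabilistic terms, these are the exact tail exponents for decoupling an arbitrary adapted sum.

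## 1 INTRODUCTION

Distributional planning predicts the law of the discounted return (Bellemare et al., 2023; Preuett et al., 2026). In their analysis of ODWVI, Anonymous (2027) bound the error of this prediction in a learned latent model. The model is specified by a reward law and a transition law. The error bounds, however, require a single coupling of the true and learned *pairs* of reward and next belief.

This requirement matters under partial observability. The reward and the next observation depend on the same hidden state, so they are generally dependent given the belief. A model that samples them independently retains an error even with unlimited data. Expected returns cannot reveal it, since they depend only on the marginals. This leaves a question: *If both heads of a world model are exactly right, what does its return distribution guarantee about the true one?*

Our contributions are:

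- We prove a tail inequality that assumes only that the two marginals are correct.
- We find the exact worst-case exponent at every positive distance from a predicted interval.
- We show that the worst-case error in conditional value-at-risk (CVaR) at level $\alpha$ is $(1+o(1))\log_\Phi\log(1/\alpha)$ times the predicted spread, where $\Phi$ is the golden ratio. The guarantee extends to heads with separate approximation errors.

## 2 RELATED WORK

**DistRL and World Models** Kastner et al. (2023) show that models which preserve values can be inadequate for risk-sensitive planning. Anonymous (2027) control the return law when the joint one-step error is small. We study models that preserve both one-step marginals, with no restriction on the joint error.

**Decoupling** The rewards of such a model form a decoupled tangent sequence (Kwapień & Woyczyński, 1992; de la Peña & Giné, 1999). Hitczenko (1994a) bounds every $L^p$ norm of an adapted sum by a universal multiple of its decoupled counterpart. Hitczenko & Montgomery-Smith (1996) extend this to certain Orlicz and rearrangement invariant norms. Explicit comparisons are known for moment generating functions (de la Peña, 1994). Sharp constants are known for moments of nonnegative sums (Hitczenko, 1994b) and for variances (de la Peña et al., 2026).

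These comparisons need control of the whole decoupled tail, whereas we assume one coverage probability. An example attributed to Talagrand shows that tail probabilities cannot be compared up to universal constants (see Hitczenko & Montgomery-Smith, 1996). Our lower bound borrows its idea of stages that continue only after a success. To our knowledge, the exact tail exponents were not known.

**Sequential Forecasts** Seillier-Moiseiwitsch & Dawid (1993) use martingale limit theory to test sequential forecasts as if they described independent variables. Our Lemma 1 is a small-probability counterpart. Its proof uses mixtures of supermartingales (Robbins, 1970) and Cramér's exponential tilting. Our Lemma 2 follows Burkholder's approach of studying the extremal value of an inequality.

## 3 SETTING

### 3.1 Belief MDP

Fix a POMDP with bounded rewards and discount $0<\gamma<1$. Beliefs condition on past actions, observations and rewards. At belief $b$ and action $a$, the reward and next belief have joint law $P(\cdot\mid b,a)$, with marginals $P_R(\cdot\mid b,a)$ and $\tau(\cdot\mid b,a)$. The upper bounds also hold for any MDP on standard Borel spaces.

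A policy may randomize and may depend on the history of beliefs and actions. Given a policy and an initial belief, let $Z=\sum_{t\ge0}\gamma^tR_t$.

### 3.2 Factorized World Model

The *exact factorized model* has one-step law

$$P^\otimes(\cdot\mid b,a)=P_R(\cdot\mid b,a)\otimes\tau(\cdot\mid b,a).$$

Let $Z^\otimes$ be the return of the same policy in this model. The belief–action process has the same law in both models, and $\mathbb EZ^\otimes=\mathbb EZ$. The models therefore have the same optimal policies. A bounded deterministic shift $c(b,a)$, such as that of ODWVI, can be included in the reward.

### 3.3 Risk Measures

For a bounded variable $X$ with quantile function $q_X$ and $0<\alpha<1/2$, write

$$\mathrm{CVaR}^-_\alpha(X)=\frac1\alpha\int_0^\alpha q_X,\qquad \mathrm{CVaR}^+_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1q_X .$$

Their difference $D_\alpha(X)=\mathrm{CVaR}^+_\alpha(X)-\mathrm{CVaR}^-_\alpha(X)$ is the *spread*. We use the formula of Rockafellar & Uryasev (2002),

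$$\mathrm{CVaR}^+_\alpha(X)=\min_y\{y+\mathbb E(X-y)_+/\alpha\}, \tag{1}$$

where the minimum is attained at $q_X(1-\alpha)$.

Intervals $I$ are compact and have length $|I|>0$. We set $F_0=0$, $F_1=1$, $F_n=F_{n-1}+F_{n-2}$ and $\Phi=(1+\sqrt5)/2$.

## 4 RETURN TAILS UNDER EXACT MARGINALS

### 4.1 Tail Inequality

A prediction about one tail carries no guarantee. The two return laws can be almost completely separated.

**Proposition 1.** *Failure of One-Sided Prediction. For all $\alpha,\gamma\in(0,1)$, there are a finite POMDP with one action and a number $c>0$ such that*

$$\mathbb P(Z^\otimes\ge c)\ge1-\alpha\qquad\text{and}\qquad\mathbb P(Z\le-c)\ge1-\alpha .$$

A predicted interval does carry a guarantee once it is widened by any fixed fraction of its length.

**Theorem 1.** *Fibonacci Tail Inequality. For every $\epsilon\in(0,1)$ there is $w_\epsilon>1$, depending only on $\epsilon$, with the following property. For every model, policy, interval $I$, integer $n\ge1$ and $w\ge w_\epsilon$,*

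$$\mathbb P\big(\operatorname{dist}(Z,I)>(n-1+n\epsilon)|I|\big)\le20\,w\,\mathbb P(Z^\otimes\notin I)+2\,w^{\,1-(1-\epsilon)^nF_{n+2}} .$$

### 4.2 Exact Exponents

Suppose an accident of probability $\delta$ costs one unit and is followed by a certain second unit of cost. The true cost is $2$ with probability $\delta$. The factorized model draws the first cost independently of the accident, so it predicts cost $2$ with probability $\delta^2$. This effect can be iterated.

**Proposition 2.** *Fibonacci Chain. Let $n\ge2$ and $\delta,\gamma\in(0,1)$. There is a POMDP with $2n+1$ states, one action and deterministic rewards in $[-1,0]$ in which $S=-\gamma^{1-n}Z$ and $S^\otimes=-\gamma^{1-n}Z^\otimes$ take values in $\{0,\dots,n\}$ and satisfy*

$$\mathbb P(S=n)=\delta^{F_{n+1}-1},\qquad\mathbb E(S^\otimes-1)_+\le\tbinom n2\,\delta^{F_{n+1}} .$$

Let $\Psi(x,\alpha)$ be the supremum of $\mathbb P(\operatorname{dist}(Z,I)\ge x|I|)$ over all models, policies and intervals with $\mathbb P(Z^\otimes\notin I)\le\alpha$.

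**Theorem 2.** *Exact Tail Exponents. For every $x>0$,*

$$\lim_{\alpha\to0}\frac{\log\Psi(x,\alpha)}{\log\alpha}=1-\frac1{F_{\lceil x\rceil+2}} .$$

*The limit is unchanged if we fix $\gamma$, allow only finite POMDPs with one action and deterministic rewards, and count only returns below $I$.*

| Distance $x$ | $(0,1]$ | $(1,2]$ | $(2,3]$ | $(3,4]$ | $(4,5]$ |
|---|---|---|---|---|---|
| Exponent | $1/2$ | $2/3$ | $4/5$ | $7/8$ | $12/13$ |

Widening a predicted interval by one percent thus gives failure probability at most $\alpha^{1/2+o(1)}$. No fixed widening restores the exponent $1$.

### 4.3 CVaR Error Bound

Let $K(\alpha)$ be the least constant such that every model and policy satisfy

$$\mathrm{CVaR}^-_\alpha(Z)\ge\mathrm{CVaR}^-_\alpha(Z^\otimes)-K(\alpha)\,D_\alpha(Z^\otimes).$$

This is the smallest left shift, measured in units of predicted spread, that always makes the predicted CVaR pessimistic.

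**Theorem 3.** *Sharp CVaR Correction. The constant $K(\alpha)$ is finite, and as $\alpha\to0$,*

$$K(\alpha)=(1+o(1))\,\frac{\log\log(1/\alpha)}{\log\Phi}.$$

## 5 LEARNED FACTORIZED WORLD MODELS

Let $\phi$ map beliefs to a complete separable latent metric space. Consider a learned model with bounded rewards that samples its heads $\hat P_R$ and $\hat\tau$ independently. Fix a stationary latent policy, executed through $\phi$ in the true environment. Let $\hat Z$ be its learned-model return from $\phi(b_0)$, and fix $p\in[1,\infty)$.

**Assumption 1** (Separate head errors)**.** *For all $b,a$,*

$$W_p\big(P_R(\cdot\mid b,a),\hat P_R(\cdot\mid\phi(b),a)\big)\le\epsilon_R,\qquad W_p\big(\phi_\#\tau(\cdot\mid b,a),\hat\tau(\cdot\mid\phi(b),a)\big)\le\epsilon_\tau .$$

*The learned return law is $L$-Lipschitz in $W_p$ as a function of the latent state.*

**Corollary 1.** *Learned-Model CVaR Bound. Under Assumption 1,*

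$$\mathrm{CVaR}^-_\alpha(Z)\ge\mathrm{CVaR}^-_\alpha(\hat Z)-K(\alpha)D_\alpha(\hat Z)-\frac{1+2K(\alpha)}{\alpha^{1/p}}\cdot\frac{\epsilon_R+\gamma L\epsilon_\tau}{1-\gamma}.$$

The last term vanishes as the heads become exact with $L$ fixed. By Theorem 3, the spread term is still needed for exact heads.

## 6 DISCUSSION

The Fibonacci numbers arise from overshoot. After a clipping step, no single reward varies by more than the length of the predicted interval. We stop the true process when it runs one interval length ahead of the model. Just before that step it is at most one length ahead, and just after it is at most two lengths ahead. The worst case at distance $x$ is then bounded by a product of the worst cases at distances $x-1$ and $x-2$, so the exponents add.

The sharpness statements are asymptotic. Our $w_\epsilon$ is large, and we do not claim useful numerical constants at moderate $\alpha$. The results do not cover policies that read imagined rewards separately from the belief. They also do not describe architectures whose reward head reads the sampled next state, since those are not factorized in our sense.

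## 7 CONCLUSION

Exact reward and transition marginals give no guarantee for a one-sided prediction. They do give a horizon-free guarantee for a slightly widened interval. We determined its exact exponent at every positive distance, together with the leading constant of the corresponding CVaR correction.

## AI USE STATEMENT

This manuscript, including its proofs, was written by a language model.

## A ADDITIONAL THEORETICAL RESULTS

### A.1 Decoupled Sums

Let $d_1,\dots,d_N$ be bounded and adapted to a filtration $(\mathcal F_k)$ on a standard Borel space. Let $\mu_k$ be the law of $d_k$ given $\mathcal F_{k-1}$. Given $\mathcal F_N$, draw independent $e_k\sim\mu_k$, and let $(e'_k)$ be a second independent draw. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\mathcal F_N$. Set

$$S_t=\sum_{k\le t}d_k,\qquad S^\otimes_t=\sum_{k\le t}e_k,\qquad\nu_t=\mu_1*\dots*\mu_t,\qquad Q=\mathbb P'(S^\otimes_N\notin[0,1]).$$

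We omit the subscript $N$. The measure $\nu_t$ is predictable and is the $\mathbb P'$-law of $S_t^\otimes$.

To obtain returns, let $\mathcal F_k$ be the true history up to and including $(B_k,A_k)$, and take $d_k=\gamma^{k-1}R_{k-1}$. Then $\mu_k$ is a rescaling of $P_R(\cdot\mid B_{k-1},A_{k-1})$. Hence $S$ and $S^\otimes$ have the laws of the $N$-step truncations of $Z$ and $Z^\otimes$. Truncation errors tend to zero uniformly, so it suffices to prove the upper bounds for finite sums. For Theorem 1, enlarge $I$ by the truncation error and then let $N\to\infty$.

We use three published inequalities.

**(F1)** For predictable nonnegative functions $h_k$ and $u>0$, $\mathbb P(\max_kh_k(d_k)>u)\le2\,\mathbb P(\max_kh_k(e_k)>u)$ (Kwapień & Woyczyński, 1992, Theorem 5.2.1; Cox & Veraar, 2011, Lemmas 2.6–2.7).

**(F2)** For independent symmetric $\xi_k$ and $u>0$, $\mathbb P(\max_k|\xi_k|>u)\le2\,\mathbb P(|\sum_k\xi_k|>u)$ (Lévy's inequality).

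**(F3)** There is a universal $C_1$ with $\mathbb E|S|\le C_1\mathbb E|S^\otimes|$ (Hitczenko, 1994a).

Define $q(\nu)=\min_a\nu(\mathbb R\setminus[a,a+1])$. Conditioning on one summand gives $q(\nu*\nu')\ge q(\nu)$. In particular, $q(\nu_t)\le Q$ for all $t$.

### A.2 Calibration Lemma

The first lemma says that the model's tail probability at the realized sum is almost a valid p-value, as long as the model remains concentrated.

**Lemma 1.** *Calibration. For $\epsilon,\theta\in(0,1)$ there is $C_{\epsilon,\theta}$ such that, for every $\delta>0$, the probability that some $t\le N$ satisfies*

$$q(\nu_t)\le\tfrac1{40},\qquad\nu_t[S_t-2,\infty)\ge\tfrac12,\qquad\nu_t[S_t-\epsilon,\infty)\le\delta \tag{2}$$

*is at most $C_{\epsilon,\theta}\,\delta^\theta$.*

### A.3 Recursion

Call a sequence *narrow* if every $\mu_k$ is supported on an interval of length $1$. Define

$$V(x,w)=\sup\big\{\mathbb P(S>x)-w\,\mathbb EQ\big\}$$

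over all finite narrow sequences. For $w\ge0$ we have $0\le V\le1$, and $V$ is nonincreasing in both arguments.

**Lemma 2.** *Two-Step Recursion. Let $\epsilon,\theta\in(0,1)$, $x\ge1+\epsilon$, $w\ge0$, $0<\beta\le\frac12$ and $0<\delta\le\frac1{40}$. Every narrow sequence satisfies*

$$\mathbb P(S>x)\le\Big(\frac w{1-\beta}+\frac{2V(x-2-\epsilon,w)}{\beta\delta}\Big)\mathbb EQ+C_{\epsilon,\theta}(2\delta)^\theta\,V(x-1-\epsilon,w).$$

### A.4 Clipping

**Lemma 3.** *One-Step Concentration. Almost surely, $\min\{1,\sum_kq(\mu_k)\}\le8Q$.*

## B PROOFS

### B.1 Proof of Lemma 1

*Proof.* The conditions (2) are invariant under predictable shifts, so assume each $\mu_k$ has median $0$. Put $\zeta=\epsilon/6$, $\rho=\zeta/25$ and $\vartheta=\sqrt\theta$. Positive constants $c,C$ depend only on $\epsilon,\theta$ and may change from line to line.

Let $s(x)$ be the projection of $x$ onto $[-\rho,\rho]$, and define

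$$s_k(x)=s(x)-\int s\,d\mu_k,\qquad m_t=\sum_{k\le t}\int s\,d\mu_k,\qquad M_t=\sum_{k\le t}s_k(d_k).$$

The median condition gives $\int s\,d\mu_k\le\rho/2$. We construct a nonnegative supermartingale $L_t$ with $L_0\le C$ such that $L_t\ge c\delta^{-\theta}$ whenever (2) holds. Ville's maximal inequality then proves the lemma.

**Step 1: Consequences of concentration.** Suppose (2) holds at $t$. For $|u|\le1$, the characteristic function of $\nu_t$ at $u$ has modulus at least $\frac{39}{40}\cos\frac12-\frac1{40}>\frac12$. Squaring and using $1-y\le-\log y$ gives

$$\sum_{k\le t}\mathbb E'\big[1-\cos\big(u(e_k-e'_k)\big)\big]\le\log4 .$$

Integrate over $u\in[0,1]$ and use $1-\sin(y)/y\ge\min(y^2,1)/7$. Given $e_k$, we have $|e_k-e_k'|\ge|e_k|$ with probability at least $1/2$. Therefore

$$\sum_{k\le t}\int\min(x^2,1)\,d\mu_k\le14\log4<20,\qquad\sum_{k\le t}\mu_k(|x|\ge\rho)\le20/\rho^2. \tag{3}$$

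By the median condition and (F2),

$$\mathbb P'\big(\max_{k\le t}e_k>1\big)\le2\,\mathbb P'\big(\max_{k\le t}|e_k-e_k'|>1\big)\le8q(\nu_t)\le\tfrac15 .$$

Outside this event, $S_t^\otimes-m_t\le\sum_{k\le t}s_k(e_k)+\#\{k\le t:e_k\ge\rho\}$. By (3) and the Chebyshev and Markov inequalities, there is $\ell=\ell(\rho)>2$ with $\mathbb P'(S_t^\otimes-m_t\ge\ell-2)<1/2$. The second condition in (2) now gives

$$S_t-m_t\le\ell. \tag{4}$$

**Step 2: The supermartingale.** Let $r_0=\lceil2\ell/\rho\rceil$. Let $\mathcal Y$ be the finite set of lists $y=(y_1,\dots,y_r)$ with $0\le r\le r_0$ whose entries are multiples of $\zeta/r_0$ in $[0,\ell]$.

Fix $y\in\mathcal Y$. Let $T_0=0$, and let $T_j$ be the first $k>T_{j-1}$ with $d_k\ge\rho+y_j$, or $\infty$ if there is none. Call $(T_{j-1},T_j]$ block $j$. Membership in a block is predictable. For $\lambda\ge0$, define

$$\Lambda_k(\lambda)=\log\int e^{\lambda s_k}d\mu_k,\qquad d\mu_k^\lambda=e^{\lambda s_k-\Lambda_k(\lambda)}d\mu_k .$$

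For $k$ in block $j$, let $p_k^\lambda=\mu_k^\lambda[\rho+y_j,\infty)$, and let $a_k^\lambda$ be the sum of $p_i^\lambda$ over indices $i\le k$ of that block. Set $z_k=(a_k^\lambda)^{-\vartheta}$ if $0<a_k^\lambda\le1$, and $z_k=0$ otherwise. Outside the blocks set $z_k=p_k^\lambda=0$. The process

$$L_t^{y,\lambda}=\prod_{k\le t}e^{\lambda s_k(d_k)-\Lambda_k(\lambda)}\big(1+z_k\mathbf 1\{k\in\{T_1,\dots,T_r\}\}\big)e^{-z_kp_k^\lambda}$$

is a supermartingale, because factor $k$ has conditional mean $(1+z_kp_k^\lambda)e^{-z_kp_k^\lambda}\le1$. Define

$$L_t=\sum_{y\in\mathcal Y}\ \sum_{\lambda=0}^\infty e^{-\zeta\lambda}L_t^{y,\lambda}.$$

Then $L_0\le C$.

**Step 3: A lower bound on $L_t$.** Fix a path and a time $t$ satisfying (2). Take the first $r_0$ indices $k\le t$ with $d_k\ge\rho$, or all of them if there are fewer. For the $j$-th such index, let $y_j$ be $\min(d_k-\rho,\ell)$ rounded down to a multiple of $\zeta/r_0$. For this list, $T_1,\dots,T_r$ are exactly the chosen indices.

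Put $u=\min(M_t,\ell)$ and $u_*=\max(u,r\rho/2)$. We claim that

$$u_*+\sum_jy_j\ge S_t-m_t-\zeta. \tag{5}$$

If $u=\ell$, or $r=r_0$, or a chosen $d_k-\rho$ exceeds $\ell$, then the left side is at least $\ell-\zeta$, and (4) applies. Otherwise, sum the inequalities $d_k\le s(d_k)+(d_k-\rho)_+$.

Write

$$\Lambda=\sum_{k\le t}\Lambda_k,\qquad a(\lambda)=\prod_{j\le r}a^\lambda_{T_j},\qquad\Gamma(\lambda)=e^{\Lambda(\lambda)-\lambda(u-\zeta)}a(\lambda).$$

Almost surely $a(0)>0$. The function $\Lambda$ is nondecreasing because each $s_k$ is centered. The function $a$ is nondecreasing because $s_k$ takes its maximum value throughout $[\rho,\infty)$.

Within each block, $\sum z_kp_k^\lambda\le\int_0^1v^{-\vartheta}dv$. Also $1+z_{T_j}\ge(a^\lambda_{T_j})^{-\vartheta}$. So for every integer $\lambda\ge0$,

$$L_t\ge c\,e^{\lambda(u-\zeta)-\Lambda(\lambda)}a(\lambda)^{-\vartheta}.$$

If the exponential factor is at least $1$, this gives $L_t\ge c\,\Gamma(\lambda)^{-\vartheta}$. If it is smaller than $1$, then $\Gamma(\lambda)\ge\Gamma(0)$, and the bound at $0$ gives the same conclusion. For real $\lambda\ge0$, monotonicity gives $\Gamma(\lfloor\lambda\rfloor)\le e^\ell\,\Gamma(\lambda)$. Hence

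$$L_t\ge c\,\big(\inf_{\lambda\ge0}\Gamma(\lambda)\big)^{-\vartheta}. \tag{6}$$

**Step 4: A small-ball estimate.** Let $\Sigma$ be a sum of independent centered variables bounded by $2\rho$, with total variance $\sigma^2$. Then

$$\mathbb P(|\Sigma|\le\zeta)\ge\min(3/4,\,2\rho/\sigma). \tag{7}$$

For $\sigma\le\zeta/2$, this is Chebyshev's inequality. Otherwise, $N(0,\sigma^2)$ gives $[-\zeta/2,\zeta/2]$ mass at least $0.24\zeta/\sigma=6\rho/\sigma$. The Berry–Esseen theorem, with constant $1$, bounds the error at each endpoint by $2\rho/\sigma$.

Under $\mathbb P'$, let

$$X=\sum_{k\le t}s_k(e_k),\qquad W=\prod_{j\le r}\#\{k\text{ in block }j:e_k\ge\rho+y_j\}.$$

Then $\mathbb E'[We^{\lambda X}]=e^{\Lambda(\lambda)}a(\lambda)$. Let $\mathbb P^\lambda$ have density proportional to $We^{\lambda X}$ with respect to $\mathbb P'$.

Expanding the product $W$ shows how to sample $X$ under $\mathbb P^\lambda$. Independently in each block, select an index $J_j$ with probabilities proportional to $p_k^\lambda$. Selected indices have $s(e_k)=\rho$. The other $e_k$ are independent with laws $\mu_k^\lambda$. Thus

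$$\mathbb E^\lambda[X\mid J]=\Lambda'(\lambda)+\sum_{j\le r}\Big(\rho-\int s\,d\mu^\lambda_{J_j}\Big).$$

The last sum has at most $r_0$ independent terms, each in $[0,2\rho]$. In particular $\Lambda'(\lambda)\le\mathbb E^\lambda X$. At $\lambda=0$ each term is at least $\rho/2$, so $\mathbb E^0X\ge r\rho/2$.

The pointwise bound $s_k^2e^{\lambda s_k}\le s_k^2+2\rho s_k(e^{\lambda s_k}-1)$, together with (3) and $\Lambda_k\ge0$, gives

$$\operatorname{Var}^\lambda(X\mid J)\le20+2\rho\Lambda'(\lambda).$$

Apply (7) first to $\mathbb E^\lambda[X\mid J]-\mathbb E^\lambda X$, and then, given $J$, to $X-\mathbb E^\lambda[X\mid J]$. Whenever $\Lambda'(\lambda)\le\ell$, this gives

$$\mathbb P^\lambda\big(|X-\mathbb E^\lambda X|\le2\zeta\big)\ge c. \tag{8}$$

**Step 5: Comparison with the model's tail.** Let $E=\{W>0,\ X\ge u_*-5\zeta\}$. We show that

$$\mathbb E'[W\mathbf 1_E]\ge c\inf_{\lambda\ge0}\Gamma(\lambda). \tag{9}$$

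Since $\lambda\mapsto\mathbb E^\lambda X$ is continuous, there are three cases.

- If $\mathbb E^0X\ge u-3\zeta$, then $\mathbb E^0X\ge u_*-3\zeta$. By (8) at $\lambda=0$, the left side of (9) is at least $c\,a(0)=c\,\Gamma(0)$.
- If $\mathbb E^0X<u-3\zeta$ and $\mathbb E^\lambda X=u-3\zeta$ for some $\lambda$, then $u_*=u$ and $\Lambda'(\lambda)\le\ell$. The left side is at least $\Gamma(\lambda)\,\mathbb P^\lambda(u-5\zeta\le X\le u-\zeta)\ge c\,\Gamma(\lambda)$.
- If $\mathbb E^\lambda X<u-3\zeta$ for all $\lambda$, then $(\log\Gamma)'<-2\zeta$, so $\inf\Gamma=0$.

Next, $W\le(1+\#\{k\le t:e_k\ge\rho\})^{r_0}$. This count is a sum of independent indicators whose mean is bounded by (3), so each of its moments is bounded. Hölder's inequality therefore gives $\mathbb E'[W\mathbf 1_E]\le C\,\mathbb P'(E)^\vartheta$.

On $E$, inequality (5) yields

$$\sum_{k\le t}\max(e_k,-\rho)=m_t+X+\sum_{k\le t}(e_k-\rho)_+\ge S_t-6\zeta=S_t-\epsilon .$$

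The event that $e_k\ge-\rho$ for all $k\le t$ has probability at least $e^{-40/\rho^2}$, by (3) and $\mu_k(x<-\rho)\le1/2$. Conditioned on this event, the $e_k$ remain independent, and each stochastically dominates the unconditioned $\max(e_k,-\rho)$. Hence

$$\delta\ge\nu_t[S_t-\epsilon,\infty)\ge c\,\mathbb P'(E).$$

With (9), this gives $\inf\Gamma\le C\delta^\vartheta$. By (6), $L_t\ge c\,\delta^{-\theta}$. □

### B.2 Proof of Lemma 2

*Proof.* Let $c_t=\min\{z:\nu_t(-\infty,z]\ge\beta\}$. This quantile is predictable, with $c_0=0$ and $\nu_t[c_t,\infty)\ge1-\beta$. Define

$$Y_t=S_t-c_t,\qquad v_t=\nu_t[S_t-\epsilon,\infty),\qquad g_t=\mathbb P'(S_k^\otimes>c_k+1\text{ for some }k\le t).$$

All three processes are adapted. If $\mu_t$ is supported on $[l,l+1]$, then $c_t\ge c_{t-1}+l$ and $d_t\le l+1$. Thus $Y_t\le Y_{t-1}+1$.

**A maximal inequality.** We use Ottaviani's argument. Let $E_k$ be the event that the first crossing in the definition of $g_N$ occurs at $k$. Under $\mathbb P'$, the remainder $S^\otimes-S_k^\otimes$ is independent of $e_1,\dots,e_k$. Hence

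$$\beta\,\mathbb P'(S^\otimes-S_k^\otimes<-c_k)\le\mathbb P'(S^\otimes<0).$$

On $E_k$, a remainder of at least $-c_k$ forces $S^\otimes>1$. Summing over the disjoint events $E_k$ gives

$$g_N\le\mathbb P'(S^\otimes>1)+\mathbb P'(S^\otimes<0)/\beta\le Q/\beta. \tag{10}$$

**Stopping.** Let $T$ be the first $t$ at which $Y_t>1+\epsilon$, or $g_t\ge\delta$, or $v_t\le2\delta$, or $t=N$. Then $Y_T\le2+\epsilon$. Put

$$h_k=\mathbb P(Y_k>1+\epsilon\mid\mathcal F_{k-1})=\mu_k(c_k+1+\epsilon-S_{k-1},\infty).$$

Let $1\le k\le T$. With $\mathbb P'$-probability at least $v_{k-1}-g_{k-1}>\delta$, the model has not crossed before time $k$ and $S_{k-1}^\otimes\ge S_{k-1}-\epsilon$. It then crosses at time $k$ with probability at least $h_k$. Therefore $g_k-g_{k-1}\ge\delta h_k$. By (10),

$$\mathbb P(Y_T>1+\epsilon)=\mathbb E\sum_{k\le T}h_k\le\frac{\mathbb EQ}{\beta\delta}. \tag{11}$$

**Restarting.** Condition on $\mathcal F_T$ and fix $z\ge c_T$. The sequence $z,d_{T+1},\dots,d_N$ is narrow, and $S>x$ implies that its sum exceeds $x-Y_T$. By the definition of $V$,

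$$\mathbb P(S>x\mid\mathcal F_T)\le V(x-Y_T,w)+w\,\mathbb P(z+S^\otimes-S_T^\otimes\notin[0,1]\mid\mathcal F_T).$$

Average over $z\sim\nu_T$ conditioned on $[c_T,\infty)$. This gives

$$U:=\mathbb P(S>x\mid\mathcal F_T)-\frac w{1-\beta}\,\mathbb E[Q\mid\mathcal F_T]\le V(x-Y_T,w).$$

We bound $\mathbb EU$ by splitting the paths into three classes.

1. Paths with $Y_T>1+\epsilon$ or $Q\ge\beta\delta$ have probability at most $2\,\mathbb EQ/(\beta\delta)$, by (11) and Markov's inequality. On them, $U\le V(x-2-\epsilon,w)$.
2. The remaining paths with $v_T\le2\delta$ satisfy $q(\nu_T)\le Q\le1/40$ and $S_T-2\le c_T$. By Lemma 1, they have probability at most $C_{\epsilon,\theta}(2\delta)^\theta$. On them, $U\le V(x-1-\epsilon,w)$.
3. On all other paths, (10) gives $g_N<\delta$, so $T=N$. If $S>x\ge1+\epsilon$, then $Q\ge v_N>2\delta$, contradicting $Q<\beta\delta$. Hence $S\le x$ and $U\le0$.

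Adding the three contributions proves the lemma. □

### B.3 Proof of Lemma 3

*Proof.* Work under $\mathbb P'$. Let $r_k$ be a median of $S^\otimes-e_k$. The events $E_k=\{e_k+r_k\notin[0,1]\}$ are independent, and $\mathbb P'(E_k)\ge q(\mu_k)$. By the median property, $S^\otimes\notin[0,1]$ has probability at least $1/2$ given $E_k$.

Let $H=\sum_k\mathbf 1_{E_k}$ and $h=\mathbb E'H\ge\sum_kq(\mu_k)$. By Cauchy–Schwarz,

$$h/2\le\mathbb E'\big[H\,\mathbf 1\{S^\otimes\notin[0,1]\}\big]\le\sqrt{(h+h^2)\,Q}.$$

Thus $Q\ge h/(4(1+h))\ge\min(1,h)/8$. □

### B.4 Proof of Theorem 1

*Proof.* Rescale and add a constant term so that $I=[0,1]$. Set $x_n=n(1+\epsilon)$, $f_{-1}=f_0=1$ and $w_{-1}=w_0=0$. For $n\ge1$, define

$$f_n=f_{n-1}+(1-\epsilon)f_{n-2},\qquad\beta_n=2^{-n-1},\qquad w_n=\frac{w_{n-1}}{1-\beta_n}+\beta_nw,\qquad\delta_n=2\beta_n^{-2}w^{-f_{n-2}} .$$

Since $\sum\beta_n=1/2$ and $\prod(1-\beta_n)\ge1/2$, the $w_n$ are nondecreasing and at most $w$. Induction gives $f_n\ge(1-\epsilon)^nF_{n+2}$ for $n\ge0$.

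Take $\theta=1-\epsilon/2$. The sequence $f_n$ is at least $1$ and grows at least linearly. We can therefore choose $w_\epsilon\ge16$ so that, for all $w\ge w_\epsilon$ and all $n\ge1$,

$$\delta_n\le\tfrac1{40},\qquad C_{\epsilon,\theta}(2\delta_n)^\theta\le w^{-(1-\epsilon)f_{n-2}} .$$

We claim that $V(x_n,w_n)\le w^{1-f_n}$. This is trivial for $n=-1,0$. For $n\ge1$, apply Lemma 2 with parameters $x_n,w_{n-1},\beta_n,\delta_n$. Here $x_n-1-\epsilon=x_{n-1}$ and $x_n-2-\epsilon\ge x_{n-2}$. By induction, the coefficient of $\mathbb EQ$ is at most

$$\frac{w_{n-1}}{1-\beta_n}+\frac{2w^{1-f_{n-2}}}{\beta_n\delta_n}=w_n .$$

The remaining term is at most $w^{-(1-\epsilon)f_{n-2}}\,w^{1-f_{n-1}}=w^{1-f_n}$. This proves the claim.

Now take an arbitrary sequence, and put $\alpha=\mathbb EQ$. Let $I_k$ be the leftmost unit interval attaining $q(\mu_k)$, which is predictable. Projecting $d_k$ and $e_k$ onto $I_k$ gives a narrow sequence and its decoupled version. By Lemma 3, the probability that any $e_k$ changes is at most $8\alpha$. By (F1), the probability that any $d_k$ changes is at most $16\alpha$. Consequently,

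$$\mathbb P(S>x_n)\le16\alpha+9w\alpha+w^{1-f_n}\le10w\alpha+w^{1-f_n}.$$

The threshold $x_n$ lies $n-1+n\epsilon$ above $I$. Apply the same bound to $1-S$ and add the two estimates. □

### B.5 Proof of Proposition 2

*Proof.* The states are $(j,y)$ for $1\le j\le n$ and $y\in\{0,1\}$, together with an absorbing state of reward zero. The stage $j$ and absorption are observed. On entering stage $j$, the hidden bit $y$ equals $1$ with probability $p_j=\delta^{F_{n-j}}$. The reward at $(j,y)$ is $-\gamma^{n-j}y$.

The process starts at stage $1$. It advances if $y=1$ and $j<n$, and is absorbed otherwise. Each success contributes $-\gamma^{n-1}$ to the return, so $S$ counts successes. The identity $\sum_{i=0}^mF_i=F_{m+2}-1$ gives

$$p_1\cdots p_j=\delta^{F_{n+1}-F_{n-j+1}} .$$

Taking $j=n$ gives $\mathbb P(S=n)$.

The factorized model reaches stage $j$ with probability $p_1\cdots p_{j-1}$. At each visited stage $i$, it draws an independent Bernoulli$(p_i)$ cost. For $i<j$, both costs occur with probability $p_i\,p_1\cdots p_j$. This is at most $\delta^{F_{n+1}}$, because $p_i\le\delta^{F_{n-j+1}}$. Sum over pairs and use $(S^\otimes-1)_+\le\binom{S^\otimes}2$. □

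### B.6 Proof of Theorem 2

*Proof.* Let $n=\lceil x\rceil$. Choose $\epsilon$ so small that $n-1+n\epsilon<x$, and put $f=(1-\epsilon)^nF_{n+2}$. For small $\alpha$, Theorem 1 with $w=\alpha^{-1/f}$ gives

$$\Psi(x,\alpha)\le22\,\alpha^{1-1/f}.$$

Let $\alpha\to0$ and then $\epsilon\to0$.

For the converse, use Proposition 2 with $n+1$ stages and $I=[-\gamma^n,0]$. Choose $\delta$ so that $\binom{n+1}2\delta^{F_{n+2}}=\alpha$. Then $\mathbb P(Z^\otimes\notin I)\le\alpha$. The true return lies $n|I|\ge x|I|$ below $I$ with probability

$$\Big(\alpha\big/\tbinom{n+1}2\Big)^{1-1/F_{n+2}} .$$

This example satisfies all the restrictions in the statement. □

### B.7 Proof of Theorem 3

*Proof.* Negating rewards lets us work with upper tails.

**Upper bound.** If $D_\alpha(S^\otimes)=0$, then $S^\otimes$ is constant, and (F3) shows that $S$ equals the same constant. Otherwise normalize so that $\mathrm{CVaR}^-_\alpha(S^\otimes)=0$ and $\mathrm{CVaR}^+_\alpha(S^\otimes)=1$. The $\alpha$- and $(1-\alpha)$-quantiles of $S^\otimes$ then lie in $[0,1]$. Formula (1), applied to both tails, gives

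$$\mathbb P(S^\otimes\notin[0,1])\le2\alpha,\qquad\mathbb E\operatorname{dist}(S^\otimes,[0,1])\le\alpha .$$

Let $\bar\mu_k$ be the mean of $\mu_k$, and define the martingales

$$M_t=\sum_{k\le t}(d_k-\bar\mu_k),\qquad H_t=\mathbb E\big[\operatorname{dist}(S^\otimes,[0,1])\mid\mathcal F_t\big].$$

Given $\mathcal F_t$, apply (F3) to $S-M_t=\sum_{k\le t}\bar\mu_k+\sum_{k>t}d_k$. Jensen's inequality in $e_1,\dots,e_t$ then gives

$$\mathbb E\big[|S-M_t|\mid\mathcal F_t\big]\le C_1\mathbb E\big[|S^\otimes|\mid\mathcal F_t\big]\le C_1(1+H_t). \tag{12}$$

By (F1), Jensen's inequality and (F2),

$$\mathbb E\big(\max_k|d_k-\bar\mu_k|-1\big)_+\le2\,\mathbb E\big(\max_k|e_k-e_k'|-1\big)_+\le4\,\mathbb E\Big(\Big|\sum_k(e_k-e_k')\Big|-1\Big)_+\le8\alpha. \tag{13}$$

Fix $x\ge0$. Let $T$ be the first $t$ with $M_t>x+4C_1$ or $H_t>1$, and set $T=\infty$ if there is none. Then $T\ge1$. On $\{T<\infty,H_T\le1\}$, inequality (12) gives $\mathbb P(S>x\mid\mathcal F_T)\ge1/2$. The maximal inequality for $H_t$ now yields

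$$\mathbb P(T<\infty)\le2\,\mathbb P(S>x)+\alpha .$$

On $\{T=\infty\}$, inequality (12) at time $N$ gives $S\le x+6C_1$. On $\{T<\infty\}$, we have $S\le x+4C_1+|d_T-\bar\mu_T|+|S-M_T|$. Using (12) and (13),

$$\mathbb E(S-x-6C_1)_+\le(1+C_1)\,\mathbb P(T<\infty)+(8+C_1)\alpha .$$

By (1), there is a universal $C$ such that

$$\mathrm{CVaR}^+_\alpha(S)\le x+C+C\,\mathbb P(S>x)/\alpha. \tag{14}$$

Fix $\epsilon$ with $(1-\epsilon)\Phi>1$, and take $w=w_\epsilon$. Let $n\ge1$ be least with $w^{1-(1-\epsilon)^nF_{n+2}}\le\alpha$. Theorem 1 gives $\mathbb P(S>n(1+\epsilon))\le(40w+2)\alpha$. Since $F_{n+2}\ge\Phi^n$, inequality (14) implies

$$K(\alpha)\le\frac{(1+\epsilon)\log\log(1/\alpha)}{\log((1-\epsilon)\Phi)}+O_\epsilon(1).$$

Here $\epsilon$ can be arbitrarily small.

**Lower bound.** For small $\alpha$, let $n$ be largest with $3(F_{n+1}-1)\log n\le\log(1/\alpha)$. Then $n=(1+o(1))\log_\Phi\log(1/\alpha)$. Use Proposition 2 with $\delta=\alpha^{1/(F_{n+1}-1)}\le n^{-3}$. It gives $\mathbb P(S=n)=\alpha$, so $\mathrm{CVaR}^+_\alpha(S)=n$. By (1) and nonnegativity,

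$$D_\alpha(S^\otimes)\le\mathrm{CVaR}^+_\alpha(S^\otimes)\le1+\tbinom n2\delta\le1+\tfrac1{2n}.$$

Hence $K(\alpha)\ge n/(1+\frac1{2n})-1\ge n-2$. □

### B.8 Proof of Proposition 1

*Proof.* We use the classical device of sampling until a chosen conclusion is reached. Put $\kappa=\alpha^{-1/2}$. Let $T_0$ be the first $t\ge1$ at which a simple random walk is at least $4\kappa\sqrt t$. By the law of the iterated logarithm, $T_0<\infty$ almost surely. Choose $N$ with $\mathbb P(T_0>N)\le\alpha$, and put $T=\min(T_0,N)$.

Let the terms of $S$ be the first $T$ steps of the walk, followed by the predictable term $-2\kappa\sqrt T$. Then $S\ge2\kappa$ whenever $T_0\le N$. Under $\mathbb P'$, the sum $S^\otimes$ has mean $-2\kappa\sqrt T$ and variance $T$. Chebyshev's inequality gives $\mathbb P(S^\otimes>-\kappa)\le\alpha$.

To realize this as a finite POMDP, let the time and position be observed and the next step be hidden. At time $t$, pay $-\gamma^{N-t}$ times term $t+1$. Then $Z=-\gamma^NS$ and $Z^\otimes=-\gamma^NS^\otimes$, and we take $c=\gamma^N\kappa$. □

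### B.9 Proof of Corollary 1

*Proof.* We apply the argument of Anonymous (2027, Theorem 2) to the two factorized models. Let $e$ be the supremum over $b$ of the $W_p$ distance between the return law of $P^\otimes$ at $b$ and the learned return law at $\phi(b)$. It is finite because rewards are bounded.

Use the same action in both models. Since both are factorized, the product of the two marginal couplings is a coupling of their joint one-step laws. Couple the continuation returns optimally. Minkowski's inequality gives $e\le\epsilon_R+\gamma(e+L\epsilon_\tau)$, and therefore

$$e\le\frac{\epsilon_R+\gamma L\epsilon_\tau}{1-\gamma}.$$

Hölder's inequality for quantile functions gives $|\mathrm{CVaR}^\pm_\alpha(Z^\otimes)-\mathrm{CVaR}^\pm_\alpha(\hat Z)|\le\alpha^{-1/p}e$. Substituting these bounds into the definition of $K(\alpha)$ proves the result. □
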